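# A short proof of validity for inference on quantiles of individual treatment effects in various experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantiles of individual treatment effects describe heterogeneity that an average conceals. Chen and Li (2024) showed that worst-case randomization tests give simultaneous prediction intervals for all effect quantiles among treated units, and they built two improved inferential methods on this result. We give a shorter, self-contained proof. Its only probabilistic step is one chain of inequalities at an extreme treatment assignment, which yields validity of the tests, coverage and simultaneous coverage together. It needs no property of ranks beyond the null distribution of the statistic, and no vector of infinite effects. Two counting arguments then give both improved methods. In this way we recover all eight theorems in their main text at full strength, including those for stratified experiments, matched studies and sampling-based experiments.

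## 1. Introduction

### 1.1. Treatment effect heterogeneity

A treatment can have a positive average effect while helping few of the units that receive it. This motivates the study of the distribution of individual effects (Heckman et al. 1997). Since each unit reveals only one potential outcome, the distribution is in general only partially identified (Fan and Park 2010). Valid confidence bounds for its quantiles are nevertheless available.

### 1.2. Finite population inference for treatment effect quantiles

Caughey et al. (2023) obtained such bounds in completely randomized experiments by maximizing a Fisher randomization $p$-value over all effect vectors that satisfy a quantile hypothesis. Su and Li (2024) treated stratified experiments and matched studies. Chen and Li (2024) discovered that these procedures give simultaneous bounds for effects among the *treated* units. This is their Theorem 1, on which their improved methods rest. Its proof treats single tests and simultaneous intervals separately, and invokes three results of Caughey et al. (2023).

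Later work relies on this theorem. Kim et al. (2026, Section 3.1) give the validity argument for a single test with any distribution-free statistic. Their Corollary 2 states simultaneous coverage as a consequence of Chen and Li's results. Du and Li (2026, Section 4.3) use Kolmogorov–Smirnov statistics and also refer to Chen and Li for simultaneous coverage. The original proof is thus the only complete one known to us, although we have not consulted the supplements of these two papers.

### 1.3. Our contributions

We simplify the proof by changing the event whose probability is bounded. Call an assignment *bad* if it leads to the rejection of any true quantile hypothesis. Among the bad assignments, take one at which the statistic, computed from the true control outcomes, is smallest. The upper tail beginning there contains every bad assignment. Its probability is at most the $p$-value that was wrongly rejected, and so is at most $\alpha$. All three probability statements in the theorem follow at once. The remaining assertions follow from the definitions of the hypotheses.

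The theorems are Chen and Li's, and our contribution is the proof. Choosing an extreme outcome is a classical device for discrete $p$-values and exact confidence limits, such as those of Buehler (1957). The comparison of the worst-case statistic with its true value is already in Caughey et al. (2023) and Chen and Li (2024). No cited result is used in our proofs.

Section 2 fixes notation. Section 3 states the main theorem and the two improved methods, and compares the proofs. Sections 4 and 5 cover the other designs, and Section 6 concludes. Complete proofs follow in the supplementary material.

## 2. Framework and Notation

### 2.1. Potential outcome and treatment assignment

There are $n$ units with fixed potential outcome vectors $\boldsymbol Y(1),\boldsymbol Y(0)\in\mathbb R^n$ and effect vector $\boldsymbol\tau=\boldsymbol Y(1)-\boldsymbol Y(0)$. The random assignment $\boldsymbol Z\in\{0,1\}^n$ puts $n_{\rm t}$ units in treatment and $n_{\rm c}=n-n_{\rm t}$ in control. With $\circ$ denoting the coordinatewise product, the observed outcome vector $\boldsymbol Y$ satisfies

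$$
\boldsymbol Y-\boldsymbol Z\circ\boldsymbol\tau=\boldsymbol Y(0). \tag{1}
$$

### 2.2. Distributions of individual treatment effects

For $\boldsymbol\delta\in\mathbb R^n$, write $\delta_{(k)}$, $\delta_{{\rm t}(k)}$ and $\delta_{{\rm c}(k)}$ for the $k$th smallest coordinate among all, treated and control units. Each is $-\infty$ when $k=0$. We identify a hypothesis with a set of effect vectors, and call it *true* when it contains $\boldsymbol\tau$. For $c\in\mathbb R$, the hypotheses of interest are

$$
\begin{aligned}
\mathcal H^n_{k,c}&=\{\boldsymbol\delta:\delta_{(k)}\le c\}
=\{\boldsymbol\delta:\#\{i:\delta_i>c\}\le n-k\},\\
\mathcal H^{n,\rm t}_{k,c}&=\{\boldsymbol\delta:\delta_{{\rm t}(k)}\le c\}
=\{\boldsymbol\delta:\#\{i:Z_i=1,\ \delta_i>c\}\le n_{\rm t}-k\}.
\end{aligned}\tag{2}
$$

The second is random. As in Jin and Candès (2023), a $p$-value $p$ is *valid* for $\mathcal H$ if $\mathbb P(p\le\alpha\text{ and }\boldsymbol\tau\in\mathcal H)\le\alpha$ for every $\alpha\in(0,1)$.

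A *half-line* is a set $(\ell,\infty)$ or $[\ell,\infty)$, where $\ell$ may be infinite. For $k=0$ we also admit the threshold $c=-\infty$ in $\mathcal H^{n,\rm t}_{0,c}=\mathbb R^n$, so that covering $\tau_{{\rm t}(0)}=-\infty$ makes sense. Increasing and decreasing are meant weakly.

## 3. Completely randomized experiments

In a completely randomized experiment (CRE), the treated set is uniformly distributed over the subsets of size $n_{\rm t}$.

### 3.1. Review of the worst-case randomization test

A rank score statistic has the form

$$
t(\boldsymbol z,\boldsymbol y)=\sum_{i=1}^n z_i\,\phi(\operatorname{rank}_i(\boldsymbol y)),
$$

with $\phi$ increasing. Ties are broken by an ordering of the units drawn independently of $\boldsymbol Z$, and we condition on that ordering. For any fixed $\boldsymbol y$, the treated ranks form a uniform subset of $\{1,\dots,n\}$ of size $n_{\rm t}$. Hence the decreasing function $G(x)=\mathbb P\{t(\boldsymbol Z,\boldsymbol y)\ge x\}$ is the same for every $\boldsymbol y$. Define

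$$
p(\mathcal H)=G\Big(\inf_{\boldsymbol\delta\in\mathcal H}t(\boldsymbol Z,\boldsymbol Y-\boldsymbol Z\circ\boldsymbol\delta)\Big),\qquad
p^n_{k,c}=p(\mathcal H^n_{k,c}),\qquad
p^{n,\rm t}_{k,c}=p(\mathcal H^{n,\rm t}_{k,c}). \tag{3}
$$

For $\alpha\in[0,1)$, test inversion gives the sets $\mathcal I^\alpha_{{\rm t}(k)}=\{c:p^{n,\rm t}_{k,c}>\alpha\}$.

### 3.2. Treatment effects for treated, control and all units

The main theorem is the following.

**Theorem 1** (Chen and Li 2024, Theorem 1). In a CRE with any rank score statistic, the following hold for $0\le k\le n_{\rm t}$ and $\alpha\in[0,1)$.

(a) For each $c\in\mathbb R$, we have $p^{n,\rm t}_{k,c}=p^n_{n_{\rm c}+k,c}$, and this $p$-value is valid for $\mathcal H^{n,\rm t}_{k,c}$.

(b) The set $\mathcal I^\alpha_{{\rm t}(k)}$ is a half-line with endpoint $\inf\{c:p^{n,\rm t}_{k,c}>\alpha\}$, and $\mathbb P(\tau_{{\rm t}(k)}\in\mathcal I^\alpha_{{\rm t}(k)})\ge1-\alpha$.

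(c) $\mathbb P(\tau_{{\rm t}(k)}\in\mathcal I^\alpha_{{\rm t}(k)}\text{ for all }1\le k\le n_{\rm t})\ge1-\alpha$.

Exchanging the treatment labels and negating the outcomes leaves $\boldsymbol\tau$ unchanged, so Theorem 1 also gives half-lines for the control units. The first improved method pools the two families. Rigdon and Hudgens (2015) combined the attributable effects of Rosenbaum (2001) in a similar way.

**Theorem 2** (Chen and Li 2024, Theorem 2). Suppose that $n_{\rm t}$ random half-lines simultaneously cover $\tau_{{\rm t}(1)},\dots,\tau_{{\rm t}(n_{\rm t})}$, respectively, with probability at least $1-\alpha$. Suppose that $n_{\rm c}$ others do the same for $\tau_{{\rm c}(1)},\dots,\tau_{{\rm c}(n_{\rm c})}$. Sort all $n$ as $\mathcal I_{(1)}\supseteq\dots\supseteq\mathcal I_{(n)}$. Then

$$
\mathbb P(\tau_{(k)}\in\mathcal I_{(k)}\text{ for all }1\le k\le n)\ge1-2\alpha .
$$

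### 3.3. Controlling the number of treated units with large effects

The second improved method, based on the idea of Berger and Boos (1994), uses the treated units as a random sample of all units. Let $R_1<\dots<R_m$ be the elements of a uniform subset of $\{1,\dots,N\}$ of size $m$, and put $R_0=0$. For $0\le k_1\le\dots\le k_J\le N$ and $0\le k_j'\le m$, define

$$
\Delta_{\rm H}(k'_{1:J};N,m,k_{1:J})=\mathbb P(R_{k_j'}>k_j\text{ for some }j). \tag{4}
$$

This equals the multivariate hypergeometric correction in Chen and Li's equation (8). Indeed, their $j$th partial sum counts the sampled labels above $k_j$, and that count exceeds $m-k_j'$ exactly when $R_{k_j'}>k_j$.

**Theorem 3** (Chen and Li 2024, Theorems 3–5). Consider a CRE with any rank score statistic. Fix $0\le k_1<\dots<k_J\le n$ and $0\le k_1',\dots,k_J'\le n_{\rm t}$, and put $\Delta=\Delta_{\rm H}(k'_{1:J};n,n_{\rm t},k_{1:J})$.

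(a) If $\alpha\in(0,1)$ and $\alpha'=\alpha-\Delta\ge0$, then

$$
\mathbb P\big(\tau_{(k_j)}\in\mathcal I^{\alpha'}_{{\rm t}(k_j')}\text{ for all }j\big)\ge1-\alpha .
$$

(b) Let $J=1$, $k=k_1$ and $k'=k_1'$. Then $\bar p_c=p^{n,\rm t}_{k',c}+\Delta=p^n_{n_{\rm c}+k',c}+\Delta$ is valid for $\mathcal H^n_{k,c}$, for each $c\in\mathbb R$. For $\alpha\ge\Delta$, inverting this test gives the interval in (a).

### 3.4. A comparison between the two proofs

The table lists what each proof of Theorem 1 needs. Here CDLM stands for Caughey et al. (2023).

| Assertion | Chen and Li (2024) | This paper |
|---|---|---|
| Validity in (a) | Comparison with the $p$-value at the true effects, then CDLM, Lemma A4 | Inequality (A1) |
| Coverage in (b) | A version of (a) for random thresholds | The same inequality |
| Joint coverage in (c) | A two-way equivalence with an intersection of complements of rejected hypotheses, then a second use of randomization validity | The same inequality |
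| Equality in (a) | A comparison vector with infinite entries, and the effect increasing property (CDLM, Proposition 2) | Both infima range over the same values |
| Shape in (b) | The equality in (a), and CDLM, Theorem 4 | The hypotheses are nested |

Thus one argument replaces the three probability arguments, and it includes the work done by the imported validity lemma. The other two imported results are not needed.

Our proof of Theorem 2 is a direct count that expresses the same pigeonhole principle as the original. For Theorem 3 the saving is larger. The original proofs use stochastic ordering of hypergeometric laws, repeat the randomization argument, and compare two systems of block counts to allow for tied effects. We use one identity for sample order statistics, which holds with or without ties.

## 4. Stratified randomized experiments

Index the units as $si$, with $s$ the stratum, and consider the statistic

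$$
\tilde t(\boldsymbol z,\boldsymbol y)=\sum_s\sum_i z_{si}\,\phi_s(\operatorname{rank}_i(\boldsymbol y_s)).
$$

In a stratified CRE, independent CREs are run in the strata. There we use $\tilde G(x)=\mathbb P\{\tilde t(\boldsymbol Z,\boldsymbol y)\ge x\}$. As in Section 3.1, this does not depend on $\boldsymbol y$.

In a matched study with one treated unit per set, the sensitivity model of Rosenbaum (2002) has a known bound $\Gamma\ge1$ and an unknown $\boldsymbol u\in[0,1]^n$. Independently across sets, unit $si$ is the treated one with probability proportional to $\Gamma^{u_{si}}$. There we use

$$
\tilde G_\Gamma(x)=\max_{\boldsymbol u\in[0,1]^n}\mathbb P_{\boldsymbol u,\Gamma}\{\tilde t(\boldsymbol Z,\boldsymbol y)\ge x\}.
$$

This too does not depend on $\boldsymbol y$. Changing $\boldsymbol y$ only permutes ranks within sets, which can be offset by permuting $\boldsymbol u$.

**Theorem 4.** Theorem 1 holds for any assignment mechanism with $n_{\rm t}$ treated units, any real-valued statistic $t$, and any fixed decreasing function $G$ on $[-\infty,\infty)$ such that

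$$
\mathbb P\{t(\boldsymbol Z,\boldsymbol Y(0))\ge x\}\le G(x)\quad\text{for all }x. \tag{5}
$$

In particular, it holds with $(\tilde t,\tilde G)$ in a stratified CRE, and with $(\tilde t,\tilde G_\Gamma)$ under the sensitivity model.

The two special cases are Theorems 6 and 7 of Chen and Li (2024). Condition (5) also covers the arbitrary distribution-free statistics of Kim et al. (2026).

## 5. Sampling-based randomized experiments

Now let the $n$ experimental units be a simple random sample from $N$ units with sorted effects $\tau^{\rm fp}_{(1)}\le\dots\le\tau^{\rm fp}_{(N)}$, and set $\tau^{\rm fp}_{(0)}=-\infty$. The population $\beta$-quantile is $F_{\rm fp}^{-1}(\beta)=\tau^{\rm fp}_{(\lceil N\beta\rceil)}$.

**Theorem 5** (Chen and Li 2024, Theorem 8). Fix $0\le\beta_1<\dots<\beta_J\le1$ and $0\le k_1',\dots,k_J'\le n$. Put $k_j=\lceil N\beta_j\rceil$, and suppose that $\alpha'=\alpha-\Delta_{\rm H}(k'_{1:J};N,n,k_{1:J})\ge0$. If random half-lines $\mathcal I_1,\dots,\mathcal I_J$ simultaneously cover the sample quantiles $\tau_{(k_1')},\dots,\tau_{(k_J')}$ with probability at least $1-\alpha'$, then

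$$
\mathbb P\big(F_{\rm fp}^{-1}(\beta_j)\in\mathcal I_j\text{ for all }j\big)\ge1-\alpha .
$$

Theorems 3(a) and 5 have a single proof. The bound on a population quantile by a sample order statistic used there is due to Sedransk and Meyer (1978). Chen et al. (2023, Proposition 3) give its simultaneous form.

## 6. Conclusion and discussion

The guarantees of Chen and Li (2024) follow from one inequality at an extreme assignment and two counting arguments. The proof also separates validity from computation. Monotone rank scores matter for evaluating the infimum in (3) efficiently and for power. They play no part in coverage, in the shape of the intervals, or in the equality of the two $p$-values. For a new statistic or design, it suffices to check (5).

# Supplementary Material

## A1. Proofs of theorems

### A1.1. Proof of Theorem 1

*Validity and coverage.* Put $T(\boldsymbol z)=t(\boldsymbol z,\boldsymbol Y(0))$. Call a possible assignment $\boldsymbol z$ *bad* if, when $\boldsymbol Z=\boldsymbol z$, some true hypothesis $\mathcal H^{n,\rm t}_{k,c}$ has $p$-value at most $\alpha$. We claim that $\mathbb P(\boldsymbol Z\text{ is bad})\le\alpha$.

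This is trivial if no assignment is bad. Otherwise choose, among the finitely many bad assignments, a minimizer $\boldsymbol z^*$ of $T$. Let $p^*\le\alpha$ be the $p$-value of a true hypothesis at $\boldsymbol z^*$. The infimum defining $p^*$ includes $\boldsymbol\delta=\boldsymbol\tau$, where the statistic equals $T(\boldsymbol z^*)$ by (1). Since $G$ is decreasing,

$$
\mathbb P(\boldsymbol Z\text{ is bad})\le\mathbb P\{T(\boldsymbol Z)\ge T(\boldsymbol z^*)\}=G(T(\boldsymbol z^*))\le p^*\le\alpha. \tag{A1}
$$

This gives the validity in (a). The hypothesis $\mathcal H^{n,\rm t}_{k,c}$ with $c=\tau_{{\rm t}(k)}$ is always true. So, unless $\boldsymbol Z$ is bad, $\tau_{{\rm t}(k)}\in\mathcal I^\alpha_{{\rm t}(k)}$ for every $0\le k\le n_{\rm t}$. This gives (c) and the coverage in (b).

*Shape.* As $c$ grows, $\mathcal H^{n,\rm t}_{k,c}$ grows, so the infimum in (3) decreases and $p^{n,\rm t}_{k,c}$ increases. Hence $\mathcal I^\alpha_{{\rm t}(k)}$ is a half-line with the stated endpoint.

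*Equality.* By (2), $\mathcal H^n_{n_{\rm c}+k,c}\subseteq\mathcal H^{n,\rm t}_{k,c}$. Resetting all control coordinates to $c$ maps the larger set into the smaller one and leaves $\boldsymbol Z\circ\boldsymbol\delta$ unchanged. The two infima in (3) therefore range over the same values. ∎

### A1.2. Proof of Theorem 2

With probability at least $1-2\alpha$, both families cover. The $n$ half-lines can then be paired with the $n$ units so that each contains the effect of its own unit. Since $\mathcal I_{(k)}$ includes $\mathcal I_{(k)},\dots,\mathcal I_{(n)}$, it contains the effects of at least $n-k+1$ units. One of those effects is at most $\tau_{(k)}$, so $\tau_{(k)}\in\mathcal I_{(k)}$. ∎

### A1.3. Proofs of Theorems 3 and 5

*Theorem 5.* Before sampling, label the population units $1,\dots,N$ in increasing order of effect, ordering ties arbitrarily. These labels are used only in this proof. The sampled labels $R_1<\dots<R_n$ form a uniform subset, and

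$$
\tau_{(k)}=\tau^{\rm fp}_{(R_k)}\qquad(0\le k\le n).
$$

Thus $R_{k_j'}\le k_j$ and $\tau_{(k_j')}\in\mathcal I_j$ together imply $\tau^{\rm fp}_{(k_j)}\in\mathcal I_j$. The first condition fails for some $j$ with probability $\Delta_{\rm H}$, by (4). The second fails for some $j$ with probability at most $\alpha'$. These bounds sum to $\alpha$.

*Theorem 3(a).* Apply Theorem 5, with the $n$ experimental units as the population, the $n_{\rm t}$ treated units as the sample, and $\beta_j=k_j/n$. Theorem 1 supplies the required half-lines.

*Theorem 3(b).* The two forms of $\bar p_c$ agree by Theorem 1(a). If $\alpha<\Delta$, then $\bar p_c\le\alpha$ is impossible. Otherwise, $\bar p_c>\alpha$ holds exactly when $c\in\mathcal I^{\alpha'}_{{\rm t}(k')}$, which proves the inversion claim. If $\tau_{(k)}\le c$ and $\bar p_c\le\alpha$, this half-line misses $c$ and hence misses $\tau_{(k)}$. By (a), that has probability at most $\alpha$. ∎

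### A1.4. Proof of Theorem 4

The design and the form of the statistic enter the proof of Theorem 1 only through the equality in (A1). Under (5) that equality becomes "$\le$", and the rest of the proof is unchanged. The functions $\tilde G$ and $\tilde G_\Gamma$ are decreasing. Taking $\boldsymbol y=\boldsymbol Y(0)$ in their definitions verifies (5): it holds with equality for $\tilde G$, and it holds for $\tilde G_\Gamma$ because the maximum includes the true $\boldsymbol u$. ∎
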